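\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}

\title{Riemannian Real-Time Iteration Under Degeneracy\\
\large A Short Proof of the Local Tracking Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kungurtsev recently proved a local tracking theorem for a Riemannian
active-set real-time iteration with possibly nonunique multipliers. This
note gives a simpler proof of the full theorem from a subset of its
hypotheses. These are Lipschitz second derivatives, bounded multipliers,
uniformly invertible working-set KKT operators along the solution path, and
the original conditions on warm starts, task coverage and acceptance
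margins. Every quantity is compared with its value at the solution, in one
chart. The error recurrence then follows from a single linear identity, and
the residual bound follows from Lipschitz continuity. The argument does not
transport gradients along the step, invert the retraction, or invert the
KKT operator at an iterate.
\end{abstract}

\section{Introduction}

A predictive controller for a robot faces a slightly different optimization
problem at each measurement, and some of its variables, such as rotations,
lie on manifolds. A real-time iteration (RTI) spends one sequential
quadratic programming (SQP) step on each problem~\cite{diehl}. Its iterates
must therefore keep up with a moving solution. Kungurtsev~\cite{K} gives
such a guarantee for a Riemannian active-set method that allows dependent
active gradients and changes of working set. The guarantee is Theorem~6.7
of that paper. Our numbering and comparisons refer to its version of
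November 2026.

The theorem assumes a regular solution path and a task configuration that
reaches a regular working set near that path. Its central conclusion is
\[
 e_{k+1}\leq C_{\rm RTI}\bigl(D_k^2+\eta_{{\rm N},k}+\epsilon_{{\rm rt},k}\bigr)
\]
whenever the three quantities on the right are small. Here $e_{k+1}$ is the
new primal--dual error, $D_k$ bounds the error of the warm start, and the
last two terms are numerical errors. The theorem also bounds the
Karush--Kuhn--Tucker (KKT) residual, shows that the step is accepted, and
gives an invariant error neighborhood.

The proof in~\cite{K} works from the iterate. It transports gradients along
retraction curves, expresses the solution in retraction coordinates at the
iterate, and controls the inverse KKT operator there by perturbation. A
second group of Taylor expansions, combined with feasibility and
complementarity in the quadratic program (QP), bounds the nonlinear
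residual. A further step treats changes of working set.

The proof given here works from the solution. Place the solution at the
origin of a chart, and let $x$ be the iterate and $u$ the step. If $F$ is
the KKT map, $K$ the KKT matrix and $K_*=K(0)$, then
\[
 K_*(x+u)=\bigl[K(x)u+F(x)\bigr]-\bigl[F(x)-K_*x\bigr]-\bigl[K(x)-K_*\bigr]u .
\]
The first bracket is the error of the linear solve, and the other two terms
are of second order. This yields the recurrence. The nonlinear residual is
Lipschitz and vanishes at the origin, so its bound needs neither a second
expansion nor the QP inequalities. Changes of working set need no separate
step, since only the distance to the new solution enters.

The ingredients are classical. Related work includes the Euclidean analyses
of Dennis and Mor\'e~\cite{dennis} and of Dembo, Eisenstat and
Steihaug~\cite{dembo}, from which identities of this kind come, and that of
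Bonnans~\cite{bonnans}, whose rate estimates use regularity at the solution
alone. On manifolds, the closest arguments are the chart proofs for
Newton's method in~\cite[Theorem~6.3.2]{absil} and
in~\cite[Sections~3--5]{manton}. In particular, Manton shows that a
first-order error in the Hessian and a second-order error in the update
preserve quadratic convergence. Sprecher~\cite{sprecher} gives a short
chart-free proof, which uses the inverse retraction. These three proofs
treat exact steps for one fixed problem and bound the inverse Hessian at
the iterate. Riemannian SQP is viewed as Newton's method for the Lagrangian
in~\cite{obara}, and is analyzed for general retractions in~\cite{schiela}.
Bounding the KKT residual by the distance to a solution is the elementary
half of error estimates such as~\cite{hager}. The contribution of this note
is to arrange these ideas so that the whole tracking theorem rests on one
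first-order model at the solution.

\section{Background}\label{sec:background}

Let $\mathcal M$ be a finite-dimensional Riemannian manifold. A retraction
is a smooth map $(r,p)\mapsto R_r(p)$, defined near the zero section of
$T\mathcal M$, with $R_r(0)=r$ and $DR_r(0)=\mathrm{id}$.

\paragraph{Coordinates near a compact set.}
Cover a compact subset of $\mathcal M$ by finitely many coordinate balls,
each with compact closure in a larger chart. By the Lebesgue number lemma,
each point of the subset has a neighborhood of fixed radius inside one of
these balls. In the balls, the metric $g$, its inverse and the Christoffel
symbols $\Gamma^l_{ij}$ are bounded and Lipschitz. Coordinate norms
$|\cdot|$ and distances are thus uniformly equivalent to the Riemannian
ones. For small $p$, Taylor's formula gives, uniformly,
\begin{equation}\label{eq:retraction}
 R_r(p)=r+p+O(|p|^2).
\end{equation}

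\paragraph{The Hessian in a chart.}
The bilinear form of the Riemannian Hessian of a function $a$ has the matrix
\begin{equation}\label{eq:hessian}
 (\nabla^2a)_{ij}=\partial_i\partial_ja-\sum_l\Gamma^l_{ij}\,\partial_la .
\end{equation}
Smoothness is expressed in~\cite{K} by requiring $\nabla a$ and $\nabla^2a$
to be bounded, and Lipschitz under parallel transport. Transport over a
short distance $s$ has the matrix $I+O(s)$. By \eqref{eq:hessian}, the
requirement therefore makes the ordinary first and second partial
derivatives of $a$ bounded and Lipschitz. We use it only in this form.

\section{Parametric Program and Feedback Update}

For $t$ in a compact interval $I$, consider
\begin{equation}\label{eq:problem}
 \min_{r\in\mathcal M}f(r,t)\quad\text{subject to}\quad
 C(r,t)=0,\quad b(r,t)\geq0 .
\end{equation}
The Lagrangian is $L=f+\lambda^\top C+\mu^\top b$, and inequality
multipliers at a KKT point are nonpositive. Write $\zeta=(\lambda,\mu)$ and
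$z=(r,\zeta)$, and put
$d_Z(z,z')=d_{\mathcal M}(r,r')+\|\zeta-\zeta'\|$.

\paragraph{The working-set step.}
For a set $W$ of inequality indices, let $c_W=(C,b_W)$ and $A_W=D_rc_W$.
A multiplier $\zeta_W$ for these rows is extended by zero on the other
rows. Define
\[
 \mathscr F_W=\begin{pmatrix}\grad_rL\\c_W\end{pmatrix},\qquad
 \mathscr K_W=\begin{pmatrix}\Hess_rL&A_W^*\\A_W&0\end{pmatrix}.
\]
The method of~\cite{K} solves a tangent QP by several parallel tasks. A
task that completes the QP and passes its linear-algebra checks returns an
\emph{eligible endpoint} $z^+$. Let $W$ be its final working set,
$\bar z=(\bar r,\bar\zeta_W)$ its warm start, and $u=(p,y)$ its
primal--dual step. We need only the relations
\begin{equation}\label{eq:step}
 \|\mathscr K_W(\bar z,t)u+\mathscr F_W(\bar z,t)\|\leq\eta_{\rm N},\qquad
 d_Z\bigl(z^+,(R_{\bar r}(p),\bar\zeta_W+y)\bigr)\leq\epsilon_{\rm rt}.
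\end{equation}
They express the meaning of the two numerical budgets. If a system with
assembly errors $\Delta F,\Delta K$ is solved to residual
$\epsilon_{\rm lin}$, the triangle inequality allows
$\eta_{\rm N}=\epsilon_{\rm lin}+\|\Delta F\|+\|\Delta K\|\|u\|$. This
includes an approximate or frozen Hessian. The budget $\epsilon_{\rm rt}$
covers the numerical retraction and the change of multiplier coordinates.

\paragraph{Acceptance tests.}
The \emph{residual test} compares
\[
 \chi_f=\max\{\|C\|_\infty,\|[-b]_+\|_\infty\},\quad
 \chi_s=\|\grad_rL\|_\infty,\quad
 \chi_c=\max\{\|b\odot\mu\|_\infty,\|[\mu]_+\|_\infty\}
\]
with fixed positive tolerances. Here $\odot$ is the componentwise product,
$\chi_s$ is taken in an orthonormal frame, and fixed scalings are allowed.
Put $\chi=\max\{\chi_f,\chi_s,\chi_c\}$. For fixed thresholds
$\epsilon_a,\epsilon_\mu$ and an index set $S$, let
\[
 S(z)=\{i:b_i\leq\epsilon_a,\ \mu_i<-\epsilon_\mu\},\qquad
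 \mathcal T_S(r)=\ker D_r(C,b_S)(r,t).
\]
The \emph{curvature test} requires $\Hess_rL(z,t)\succeq\sigma_{\min}I$ on
$\mathcal T_{S(z)}(r)$, where $\sigma_{\min}>0$ is fixed. There are three
further tests: a fixed positive bound on $\|p\|$, a \emph{dual admission
test} on the signs and support of $\mu$, and a \emph{physical test} on the
control. One of the endpoints that pass every test becomes the next iterate.

\section{Riemannian Tracking Theory Under Degeneracy}

As in~\cite{K}, and following the strict-working-set approach of
Wright~\cite{wright}, each working set is compared with its own multiplier.

\subsection{Regular roots and their first-order model}

\begin{assumption}[Uniformly regular roots]\label{ass:roots}
There is a continuous path $r_*:I\to\mathcal M$ with the following
properties.
\begin{enumerate}
\item On a neighborhood of its graph, $f,C,b$ are bounded, and their first
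and second derivatives in $r$ are bounded and Lipschitz in $r$, uniformly
in $t$.
\item For each $t$ there is a family $\mathcal W(t)$ of sets of
inequalities active at $r_*(t)$. Each $W\in\mathcal W(t)$ has a
\emph{root} $z_*^W(t)=(r_*(t),\zeta_*^W(t))$, which is a KKT point of
\eqref{eq:problem} whose inequality multipliers vanish outside $W$.
\item The norms of $\zeta_*^W(t)$ and of $\mathscr K_W(z_*^W(t),t)^{-1}$
are bounded uniformly in $t$ and $W$.
\end{enumerate}
\end{assumption}

These conditions are contained in Assumption~6.3 of~\cite{K}, which
strengthens Assumption~4.5 there. The family $\mathcal W(t)$ consists of
the relevant representations at $t$, including their one-sided limits at
an event. Different members may carry different multipliers.

Assumption~\ref{ass:roots} is in force from now on. The constants in
$O(\cdot)$, and the radii implied by the word ``small'', are independent of
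$t$, $W$ and the points involved.

Fix $t$ and $W\in\mathcal W(t)$, and write $z_*=z_*^W(t)$. Apply
Section~\ref{sec:background} to $r_*(I)$ and choose a chart around
$r_*(t)$. Let $x$ denote the coordinates of $(r,\zeta_W)$, translated so
that $z_*=0$, and let $\ell(x)$ be the Lagrangian in these coordinates.
Multiply the upper block rows of $\mathscr F_W$ and $\mathscr K_W$ by the
metric matrix, and call the results $F(x)$ and $K(x)$. This changes norms
by bounded factors, and $F=D\ell$. Put $K_*=K(0)$.

\begin{lemma}[Model at a root]\label{lem:model}
We have $\|K_*^{-1}\|=O(1)$ and, for small $x$,
\[
 F(x)=K_*x+O(|x|^2),\qquad K(x)=K_*+O(|x|).
\]
\end{lemma}
\begin{proof}
The inverse bound is item~3 of Assumption~\ref{ass:roots}. Item~2 gives
$F(0)=0$. The derivative $DF=D^2\ell$ is bounded and Lipschitz by items~1
and~3. By \eqref{eq:hessian}, $K$ differs from $DF$ only by the term
$-\sum_l\Gamma^l_{ij}\partial_l\ell=O(|F(x)|)=O(|x|)$ in its upper left
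block. Hence $K_*=DF(0)$, and both expansions follow.
\end{proof}

\subsection{The error after one step}

\begin{lemma}[One step]\label{lem:step}
Let $\delta=d_Z(\bar z,z_*)$ and $\eta_{\rm N}$ be small. Every step
satisfying \eqref{eq:step} has $\|u\|=O(\delta+\eta_{\rm N})$, so that its
retraction is defined, and
\[
 d_Z(z^+,z_*)=O(\delta^2+\eta_{\rm N})+\epsilon_{\rm rt}.
\]
\end{lemma}
\begin{proof}
Let $x$ be the coordinates of $\bar z$, so that $|x|=O(\delta)$, and put
$w=x+u$. Then
\[
 K_*w=\bigl[K(x)u+F(x)\bigr]-\bigl[F(x)-K_*x\bigr]-\bigl[K(x)-K_*\bigr]u .
\]
Use \eqref{eq:step}, Lemma~\ref{lem:model} and $|u|\leq|x|+|w|$. For a
uniform constant $\beta$ they give
\[
 |w|\leq\beta\bigl(\eta_{\rm N}+|x|^2+|x||w|\bigr).
\]
Once $\beta|x|\leq1/2$, the last term is absorbed by the left side. Thus
$w=O(\delta^2+\eta_{\rm N})$ and $u=w-x=O(\delta+\eta_{\rm N})$. By
\eqref{eq:retraction}, the point $(R_{\bar r}(p),\bar\zeta_W+y)$ has
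coordinates $w+O(|u|^2)=O(\delta^2+\eta_{\rm N})$. The computed endpoint
lies within $\epsilon_{\rm rt}$ of it.
\end{proof}

\subsection{Residual and curvature near a root}

The next lemma concerns any point near the root, however it was computed.

\begin{lemma}[Tests near a root]\label{lem:tests}
Let $z=(r,\zeta)$, and let $e=d_Z(z,z_*)$ be small. Then $\chi(z)=O(e)$.
If $S\subseteq W$ and $\Hess_rL(z_*,t)\succeq2\sigma_{\min}I$ on
$\mathcal T_S(r_*(t))$, then
$\Hess_rL(z,t)\succeq(2\sigma_{\min}-O(e))I$ on $\mathcal T_S(r)$.
\end{lemma}
\begin{proof}
In the chart, the functions $C$, $[-b]_+$, $D_rL$, $b\odot\mu$ and
$[\mu]_+$ are Lipschitz in $z$. They vanish at the KKT point $z_*$, so
$\chi(z)=O(e)$.

Let $A$ be the Jacobian of $(C,b_S)$ at $r$, and let $Q$ be the matrix of
the form $\nabla_r^2L-2\sigma_{\min}g$ at $z$. They are bounded and differ
by $O(e)$ from their values $A_*,Q_*$ at the root. Take a unit tangent
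vector $v$ with $Av=0$. Then $A_*v=O(e)$. The rows of $(A_*\ \ 0)$ are rows
of $K_*$. Padding $A_*v$ with zeros, applying $K_*^{-1}$ and taking the
primal part therefore gives $v'=O(e)$ with $A_*v'=A_*v$. Since
$Q_*\succeq0$ on $\ker A_*$,
\[
 v^\top Qv=(v-v')^\top Q_*(v-v')+O(e)\geq-O(e).\qedhere
\]
\end{proof}

\subsection{Task coverage and the tracking recurrence}

Let $e_k$ be the $d_Z$-distance from the accepted iterate at sample $k$ to
the root of its working set. With fixed constants $B_S,B_*$, put
\[
 D_k=B_Se_k+a_k,\qquad a_k=B_*h_k+\sigma_k+\omega_k .
\]
Here $h_k=|t_{k+1}-t_k|$, the term $\sigma_k$ bounds the shift and reset
error, and $\omega_k$ bounds the prediction error. Let $\eta_{{\rm N},k}$
and $\epsilon_{{\rm rt},k}$ be the largest budgets in \eqref{eq:step} among
the eligible endpoints of the update.

\begin{assumption}[Warm starts, coverage and margins]\label{ass:tasks}
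The following hold at each update with sufficiently small $D_k$ and budgets.
\begin{enumerate}
\item Every eligible endpoint satisfies \eqref{eq:step} at $t_{k+1}$ for
some $W\in\mathcal W(t_{k+1})$ and a warm start with
$d_Z(\bar z,z_*^W(t_{k+1}))\leq D_k$.
\item Some task returns an eligible endpoint $z^+$ in time, and this
endpoint passes the dual admission test. We call it the \emph{covered
endpoint}.
\item The root of the covered endpoint has a set $S^\circ\subseteq W$ with
$\mu_{*,i}\leq-4\epsilon_\mu$ for $i\in S^\circ$, such that
$\Hess_rL\succeq2\sigma_{\min}I$ on $\mathcal T_{S^\circ}$ at that root.
Moreover, $S^\circ\subseteq S(z^+)$.
\item The physical test holds within a fixed distance of the solution, or
is guaranteed by the control map.
\end{enumerate}
\end{assumption}

Each item is part of Assumption~6.6 of~\cite{K}. As there, the warm start
in item~1 is taken after the horizon shift and any reset of the working
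set, so the item includes updates across events. The hypotheses of
Theorem~6.7 of~\cite{K} thus imply those of the next theorem, which
contains all of its conclusions.

\begin{theorem}[Local tracking]\label{thm:main}
Under Assumptions~\ref{ass:roots} and~\ref{ass:tasks} there are constants
$\rho,C_{\rm RTI},C_{\rm KKT}>0$, independent of the sample and the working
set, for which the following statements hold.
\begin{enumerate}
\item[(a)] If $D_k,\eta_{{\rm N},k},\epsilon_{{\rm rt},k}\leq\rho$, every
eligible endpoint $z^+$ has an error $e_{k+1}$, measured from its own root,
and a residual that satisfy
\begin{align*}
 e_{k+1}&\leq C_{\rm RTI}\bigl(D_k^2+\eta_{{\rm N},k}+\epsilon_{{\rm rt},k}\bigr),\\
 \chi(z^+)&\leq C_{\rm KKT}\bigl(D_k^2+\eta_{{\rm N},k}+\epsilon_{{\rm rt},k}\bigr).
\end{align*}
\item[(b)] Under the same condition, the covered endpoint passes every
acceptance test. The selected endpoint obeys (a), whatever the selection
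rule.
\item[(c)] Suppose that $a_k\leq\bar a$ and
$\eta_{{\rm N},k}+\epsilon_{{\rm rt},k}\leq\bar\eta$ for all $k$. If
$0<E\leq C_{\rm RTI}\rho$ and
\begin{equation}\label{eq:invariant}
 B_SE+\bar a\leq\rho,\qquad
 C_{\rm RTI}\bigl[(B_SE+\bar a)^2+\bar\eta\bigr]\leq E,
\end{equation}
then $e_0\leq E$ implies $e_k\leq E$ for all $k$. Every small $E>0$
satisfies \eqref{eq:invariant} once $\bar a$ and $\bar\eta$ are small
enough in terms of $E$.
\item[(d)] If $a_k=\eta_{{\rm N},k}=\epsilon_{{\rm rt},k}=0$ for all $k$
and $e_0$ is small, then $e_k\to0$ and
$e_{k+1}\leq C_{\rm RTI}B_S^2e_k^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\rho$ small. Lemma~\ref{lem:step} with $\delta\leq D_k$ gives the
first bound in (a). In particular $e_{k+1}=O(\rho)$, so
Lemma~\ref{lem:tests} applies and gives the second.

At the covered endpoint, $\|p\|$, $e_{k+1}$ and $\chi(z^+)$ are all
$O(\rho)$. Since $S^\circ\subseteq S(z^+)$, the space in the curvature test
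is contained in $\mathcal T_{S^\circ}(r^+)$. By Lemma~\ref{lem:tests}, the
curvature there is at least $2\sigma_{\min}-O(\rho)$. Decrease $\rho$ until
the step bound and the physical test hold, each residual is at most half
its tolerance, and the curvature is at least $3\sigma_{\min}/2$. This fixed
slack also absorbs small errors in evaluating the last two tests. Dual
admission is item~2 of Assumption~\ref{ass:tasks}. Some endpoint is
therefore selected, and it is eligible. This proves (b).

In (c), the second inequality of \eqref{eq:invariant} gives
$\bar\eta\leq E/C_{\rm RTI}\leq\rho$. If $e_k\leq E$, the first gives
$D_k\leq B_SE+\bar a\leq\rho$. Then (a) and (b) give $e_{k+1}\leq E$, and
induction applies. Finally, fix $0<E\leq C_{\rm RTI}\rho$ with $B_SE<\rho$
and $\theta:=C_{\rm RTI}B_S^2E<1$. Both inequalities in
\eqref{eq:invariant} are strict at $\bar a=\bar\eta=0$, so they persist for
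small $\bar a,\bar\eta$. In case (d), $e_0\leq E$ gives
$e_{k+1}\leq C_{\rm RTI}B_S^2e_k^2\leq\theta e_k$ for all $k$.
\end{proof}

Two clauses of the assumptions in~\cite{K} deserve comment. First, the
residual tolerances are assumed there to dominate the residual bound. Here
this is arranged by decreasing $\rho$, and the bounds in (a) do not depend
on the tolerances. Second, the inclusion $S^\circ\subseteq S(z^+)$ is
automatic for small $\rho$ when $\epsilon_a,\epsilon_\mu>0$. Indeed, for
$i\in S^\circ$ part (a) gives $b_i(r^+,t_{k+1})=O(\rho)$ and
$\mu_i^+\leq-4\epsilon_\mu+O(\rho)$.

\section{Conclusion}

The local tracking theorem follows from one linear identity at the root and
from the stability of the acceptance tests near that root. The proof does
not use a second-order retraction, the sensitivity of the solution path, or
a finite partition into active-set pieces. The constraint qualifications
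and the all-multiplier second-order condition of~\cite{K} are also not
invoked, although they remain natural tools for verifying
Assumptions~\ref{ass:roots} and~\ref{ass:tasks}. The result has the same
limitations as the original. It is local, and the warm-start bound and the
existence of a covered endpoint are hypotheses on the task configuration.

\end{document}
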